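\documentclass[10pt]{article}
\usepackage{a4wide,amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cova}{Cov}
\DeclareMathOperator{\vol}{vol}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{When a log-concave law has a strongly log-concave self-convolution, with a discrete analog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X,X'$ be independent copies of a log-concave random vector in $\RR^d$. Using the $L^p$ Brunn--Minkowski inequality, we show that $X+X'$ is strongly log-concave if and only if the exponential tilts of $X$ have uniformly bounded covariance. When this fails, no sum of independent copies of $X$ is strongly log-concave. For $d\geq2$, the worst ratio between the strong log-concavity parameter of $X+X'$ and the largest tilted variance lies between $cd^2/\log^2d$ and $Cd^{7/2}$. It is at most $Cd^2$ if the logarithmic Brunn--Minkowski inequality is assumed. For $d=1$, Chebyshev's covariance inequality gives the exact value $12$. The same sharp constant holds for log-concave laws on $\NN$ with an atom at $0$, with the Poisson notion of strong log-concavity.
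\end{abstract}

\section{Introduction and definitions}

This paper concerns sums of independent copies of a random vector $X$ with a log-concave density $f=e^{-\varphi}$ on $\RR^d$. The convex potential $\varphi$ may take the value $+\infty$, and we choose it lower semicontinuous. We write $S_n$ for the sum of $n$ independent copies of $X$, and $c,C$ for positive absolute constants. Background on log-concavity can be found in \cite{SW}.

\begin{definition}
Let $\Sigma$ be positive definite. We write $X\in SLC(\Sigma,d)$, and call $X$ strongly log-concave, if $\varphi(x)-\frac12\ip{x}{\Sigma^{-1}x}$ is convex. The least $\alpha$ such that $X\in SLC(\alpha I,d)$ is denoted by $\alpha(X)$, with $\alpha(X)=\infty$ if there is none.
\end{definition}

\begin{definition}
Let $\Lambda(\theta)=\log\EE e^{\ip{\theta}{X}}$. When $\Lambda(\theta)<\infty$, the tilt $X_\theta$ is the random vector with density $f_\theta(x)=e^{\ip{\theta}{x}-\Lambda(\theta)}f(x)$. The largest tilted variance of $X$ is
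\[
\sigma^2(X)=\sup_{\theta:\,\Lambda(\theta)<\infty}\|\cova(X_\theta)\|_{\rm op}.
\]
\end{definition}

Bounds on $\sigma^2(X)$ have been used as a hypothesis for concentration inequalities, for example in \cite{ES,Biz}.

Hillion, Johnson and Saumard \cite[Theorem 4]{HJS} deduce from the Brascamp--Lieb inequality that $X\in SLC(\Sigma,d)$ implies $\cova(X)\preceq\Sigma$, and show that equality characterizes the Gaussian. Applying their inequality to every tilt gives an obstruction to strong log-concavity which no number of convolutions can remove.

\begin{proposition}\label{prop:basic}
Let $X$ be log-concave.
\begin{enumerate}
\item[(a)] For every $n\geq1$ we have $\alpha(S_n)\geq n\sigma^2(X)$.
\item[(b)] If $\sigma^2(X)<\infty$, then $\Lambda$ is finite on $\RR^d$, and $\log\EE e^{\ip{\lambda}{X-\EE X}}\leq\sigma^2(X)|\lambda|^2/2$ for all $\lambda\in\RR^d$.
\end{enumerate}
\end{proposition}

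\begin{proof}
Tilting adds an affine function to the potential, and it commutes with convolution. Hence $S_n\in SLC(\alpha I,d)$ gives $n\cova(X_\theta)\preceq\alpha I$, which is (a).

Integrable log-concave functions decay exponentially, so the convex set $\{\Lambda<\infty\}$ is open. On this set $\Lambda''(\theta)=\cova(X_\theta)$, and Taylor's formula gives the bound in (b). By Fatou's lemma the set is then also closed, so it is $\RR^d$.
\end{proof}

The covariance inequality has no direct converse: a uniform law on a convex body has $\sigma^2(X)<\infty$ and $\alpha(X)=\infty$. This suggests a question. Is Proposition \ref{prop:basic}(a) the only obstruction for sums, and if so, how many summands are needed?

We show that it is the only obstruction, and that two summands suffice in every dimension (Theorem \ref{thm:main}). To measure the loss, put
\[
A_d=\sup\left\{\frac{\alpha(S_2)}{\sigma^2(X)}\ :\ X\text{ log-concave in }\RR^d,\ \sigma^2(X)<\infty\right\}.
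\]
In Section \ref{sec:BM} we prove that $A_d\leq Cd^{7/2}$, and that the logarithmic Brunn--Minkowski inequality improves this to $Cd^2$. In Section \ref{sec:example} we prove that $A_d\geq cd^2/\log^2d$ for $d\geq2$. In Section \ref{sec:line} we find that $A_1=12$, and Section \ref{sec:discrete} gives the corresponding sharp result on $\NN$.

The closest earlier results that we know are of two kinds. The first kind requires many summands. The local Cram\'er theorems of Grunewald, Otto, Villani and Westdickenberg \cite{GOVW} and of Menz and Otto \cite{MO} show that sufficiently long sums are strongly log-concave when $d=1$ and $\varphi$ is a suitable bounded perturbation of a uniformly convex function. They do not require $\varphi$ to be convex. Multivariate saddlepoint approximations such as \cite{Kat} also concern large $n$. The second kind concerns strict concavity of a single convolution, as in Meyer, Reisner and Schmuckenschl\"ager \cite{MRS} for symmetric convex bodies, and in O'Hara and Sakata \cite{OS}. Theorem \ref{thm:main} gives a uniform curvature bound at $n=2$, under a condition which is also necessary.

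\section{The continuous case via the $L^p$ Brunn--Minkowski inequality}\label{sec:BM}

\begin{theorem}\label{thm:main}
Let $X$ be a log-concave random vector in $\RR^d$.
\begin{enumerate}
\item[(a)] The following are equivalent: $S_n$ is strongly log-concave for some $n$; $S_2$ is strongly log-concave; $\sigma^2(X)<\infty$. Moreover
\[
2\sigma^2(X)\leq\alpha(S_2)\leq Cd^{7/2}\sigma^2(X).
\]
\item[(b)] If $p\in[0,1)$ is such that inequality \eqref{eq:BM} below holds in $\RR^{d+1}$, then
\[
\alpha(S_2)\leq\frac{176\,(d+1)^2}{1-p}\,\sigma^2(X).
\]
\end{enumerate}
\end{theorem}

A linear change of variables gives the matrix form: if $\cova(X_\theta)\preceq\Sigma$ for all $\theta$, then $S_2\in SLC(A_d\Sigma,d)$.

We recall the inequality on which the proof rests. Put $m_p(a,b)=((a^p+b^p)/2)^{1/p}$ for $p>0$, and $m_0(a,b)=\sqrt{ab}$. The $L^p$ Brunn--Minkowski inequality in $\RR^N$, in the multiplicative form that we need, says that for all origin-symmetric convex bodies $A,B$, with support functions $h_A,h_B$,
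\begin{equation}\label{eq:BM}
\vol\left\{y:\ \ip{y}{\eta}\leq m_p(h_A(\eta),h_B(\eta))\text{ for all }\eta\in\RR^N\right\}\geq\sqrt{\vol A\,\vol B}.
\end{equation}
It holds for $1-cN^{-3/2}\leq p<1$. This was proved in local form by Kolesnikov and Milman \cite{KM}, and in global form by Chen, Huang, Li and Liu \cite{CHLL}. The case $p=0$ is the logarithmic Brunn--Minkowski inequality proposed in \cite{BLYZ}; for a recent preprint on it, in the more general setting of centered bodies, see \cite{LSX}. We keep the case $p=0$ as an explicit hypothesis wherever it is used.

Let $K\subset\RR^N$ be a closed convex set with non-empty interior which contains no line. For $z$ in the interior of $K$, the Macbeath region \cite{Mac}
\[
M(z)=(K-z)\cap(z-K)
\]
is an origin-symmetric convex body, whether or not $K$ is symmetric. We write $V(z)$ for its volume and $\|\cdot\|_z$ for the norm of which it is the unit ball. The classical Brunn--Minkowski inequality shows that $V$ is log-concave. We gain a quadratic term by reading \eqref{eq:BM} as a statement about intersections of symmetric slabs, a point of view familiar from \cite{Sar}.

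\begin{proposition}\label{prop:mac}
Suppose that $N\geq2$ and that \eqref{eq:BM} holds in $\RR^N$ for some $p\in[0,1)$. If $z+w$ and $z-w$ are interior points of $K$, then
\begin{equation}\label{eq:mac}
\sqrt{V(z+w)V(z-w)}\leq V(z)\exp\left(-\frac{1-p}{4N}\|w\|_z^2\right).
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $w\neq0$. Let $E$ be the polar set of $K-z$, and put $a_\eta=\ip{w}{\eta}$. Then $\sup_{\eta\in E}|a_\eta|=\|w\|_z<1$, and
\[
M(z\pm w)=\{y:\ |\ip{y}{\eta}|\leq1\mp a_\eta\text{ for all }\eta\in E\}.
\]
By \eqref{eq:BM}, the left side of \eqref{eq:mac} is at most the volume of
\[
W=\{y:\ |\ip{y}{\eta}|\leq m_p(1-a_\eta,1+a_\eta)\text{ for all }\eta\in E\}.
\]

Put $\beta=(1-p)/2$ and $\lambda=\|w\|_z/N$, and let $|a|<1$. For $0<p<1$, all the coefficients $\binom{p}{2k}$ with $k\geq1$ are negative, so $m_p(1-a,1+a)^p\leq1-p\beta a^2$. Thus $m_p(1-a,1+a)\leq e^{-\beta a^2}$, and this is also true for $p=0$. Since $a^2\geq2\lambda|a|-\lambda^2$, and $e^{-x}\leq1-3x/4$ on $[0,1/2]$, we get
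\[
m_p(1-a,1+a)\leq e^{\beta\lambda^2}\left(1-\tfrac32\beta\lambda|a|\right).
\]
With $v=\frac32\beta\lambda w$, this means that
\[
W\subset e^{\beta\lambda^2}\big[(M(z)+v)\cap(M(z)-v)\big].
\]

A chord of $M(z)$ parallel to $v$ has length $\ell\leq2|v|/\|v\|_z$. The corresponding chord of the set in brackets has length $(\ell-2|v|)_+\leq\ell(1-\|v\|_z)$. By Fubini's theorem,
\[
\vol W\leq V(z)\exp\left(N\beta\lambda^2-\tfrac32\beta\lambda\|w\|_z\right)=V(z)\exp\left(-\frac{\beta\|w\|_z^2}{2N}\right),
\]
as required.
\end{proof}

We shall apply this to the epigraph of $\varphi$. The tilts enter only through the next result, which bounds the width of its Macbeath regions. Let $\Omega$ be the interior of $\{\varphi<\infty\}$, and put $\Phi_x(y)=\varphi(x+y)+\varphi(x-y)$.

\begin{proposition}\label{prop:growth}
If $X$ is log-concave and $\sigma^2=\sigma^2(X)<\infty$, then for all $x\in\Omega$ and $y\in\RR^d$,
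\[
|y|^2\leq\sigma^2\big(6d+2(\Phi_x(y)-2\varphi(x))\big).
\]
\end{proposition}

\begin{proof}
Both sides are unchanged by tilting. By Proposition \ref{prop:basic}(b) we may tilt by a subgradient of $\varphi$ at $x$, and so assume that $x$ maximizes $f$. Put $D_\pm=\varphi(x\pm y)-\varphi(x)$, which we may assume finite. For every $\xi\in\RR^d$,
\[
f\left(\frac{x\pm y+\xi}{2}\right)\geq\sqrt{f(x\pm y)f(\xi)}\geq e^{-D_\pm/2}f(\xi).
\]
Hence the density of $Z_\pm=(x\pm y+X)/2$ is at most $e^{L_\pm}f$, where $L_\pm=d\log2+D_\pm/2$. Jensen's inequality and Proposition \ref{prop:basic}(b) give
\[
\ip{\lambda}{\EE Z_\pm-\EE X}\leq\log\EE e^{\ip{\lambda}{Z_\pm-\EE X}}\leq L_\pm+\sigma^2|\lambda|^2/2.
\]
Optimizing in $\lambda$ yields $|\EE Z_\pm-\EE X|^2\leq2\sigma^2L_\pm$. As $y=\EE Z_+-\EE Z_-$, we obtain $|y|^2\leq4\sigma^2(L_++L_-)$. It remains to note that $8\log2<6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
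Part (a) follows from Proposition \ref{prop:basic}(a) and from part (b) with $1-p=c(d+1)^{-3/2}$. To prove (b), assume that $\sigma^2=\sigma^2(X)<\infty$, and put $N=d+1$ and
\[
G(x)=(f*f)(2x)=\int_{\RR^d}e^{-\Phi_x(y)}\,dy.
\]
This function is positive and continuous on $\Omega$, and vanishes elsewhere.

Let $K=\{(x,t):t\geq\varphi(x)\}\subset\RR^N$. It contains no line, because $\varphi$ tends to infinity at infinity. For $x\in\Omega$ and $t>\varphi(x)$,
\begin{equation}\label{eq:epi}
M(x,t)=\{(y,r):\ \varphi(x+y)-t\leq r\leq t-\varphi(x-y)\},
\end{equation}
so that $V(x,t)=\int(2t-\Phi_x(y))_+\,dy$. Writing $F(x,t)=2e^{-2t}V(x,t)$, we therefore have
\[
G(x)=\int_{\varphi(x)}^\infty F(x,t)\,dt.
\]

Let $T_x$ have density $F(x,\cdot)/G(x)$, which is positive and continuous on $(\varphi(x),\infty)$. Then $2T_x$ has the law of $\Phi_x(Y)+\Gamma$, where $Y$ has density $e^{-\Phi_x}/G(x)$ and $\Gamma$ is an independent Gamma$(2,1)$ variable. For any log-concave density proportional to $e^{-\Phi}$ on $\RR^d$, the mean of $\Phi$ is at most $\min\Phi+d$ (see \cite[Proposition I.2]{BM}). Here $\min\Phi_x=2\varphi(x)$, so $\EE T_x-\varphi(x)\leq(d+2)/2$. By Markov's inequality,
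\begin{equation}\label{eq:median}
\text{the median of $T_x$ is at most }\varphi(x)+d+2.
\end{equation}

We now insert \eqref{eq:mac} into the usual transport proof of the Pr\'ekopa--Leindler inequality. Fix $x\in\Omega$ and a unit vector $u$. Take $\varepsilon>0$ so small that $x_\pm=x\pm\varepsilon u$ lie in $\Omega$ and $\varphi(x_\pm)\leq\varphi(x)+1$. Let $t_\pm(q)$, for $0<q<1$, be the quantile functions of $T_{x_\pm}$. They are continuously differentiable, and
\[
F(x_\pm,t_\pm(q))\,t_\pm'(q)=G(x_\pm).
\]
Put $t=(t_++t_-)/2$, $z=(x,t)$ and $w=(\varepsilon u,(t_+-t_-)/2)$, so that $z\pm w=(x_\pm,t_\pm)$.

If $q\leq1/2$, then $t(q)\leq\varphi(x)+d+3$ by \eqref{eq:median}. By \eqref{eq:epi}, every $(y,r)\in M(z)$ then satisfies $\Phi_x(y)-2\varphi(x)\leq2d+6$. Proposition \ref{prop:growth} gives $|y|^2\leq(10d+12)\sigma^2\leq11N\sigma^2$. Applying this to the point $w/\|w\|_z$, we find that
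\[
\frac{1-p}{4N}\|w\|_z^2\geq\gamma\varepsilon^2\quad\text{for }q\leq\tfrac12,\qquad\text{where }\gamma=\frac{1-p}{44N^2\sigma^2}.
\]
Since $t'\geq\sqrt{t_+'t_-'}$, Proposition \ref{prop:mac} now gives
\[
G(x)\geq\int_0^1F(x,t(q))\,t'(q)\,dq\geq\sqrt{G(x_+)G(x_-)}\ \frac{1+e^{\gamma\varepsilon^2}}{2}.
\]
Thus $\psi=-\log G$ satisfies
\[
\liminf_{\varepsilon\to0}\frac{\psi(x+\varepsilon u)+\psi(x-\varepsilon u)-2\psi(x)}{\varepsilon^2}\geq\gamma
\]
for all $x\in\Omega$ and all unit vectors $u$. A continuous function on an interval is convex if its lower symmetric second derivative is everywhere non-negative. Hence $\psi(x)-\gamma|x|^2/2$ is convex on $\Omega$. The density of $S_2$ is $G(s/2)$, so $\alpha(S_2)\leq4/\gamma$.
\end{proof}

For uniform laws the epigraph is not needed. The density of $S_2$ is proportional to $V(s/2)$, and $\|w\|_z\geq2|w|/D$ when $K$ has diameter $D$. Proposition \ref{prop:mac} then gives the following.

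\begin{corollary}
If $X$ is uniform on a convex body of diameter $D$ in $\RR^d$, with $d\geq2$, then $S_2$ is strongly log-concave. More precisely, $\alpha(S_2)\leq2dD^2/(1-p)$ for every $p\in[0,1)$ for which \eqref{eq:BM} holds in $\RR^d$.
\end{corollary}

\begin{remark}
The two summands must have the same law. If $X,X'$ are independent and uniform on a triangle, then $X+X'$ is strongly log-concave. The difference $X-X'$ is not, since the level curves of its density are hexagons.

Gaussian tails cannot replace the condition on the tilts. Let $\varphi$ be, up to a constant, the piecewise linear interpolation of $x^2$ at the points $\pm k^2$, $k\in\NN$. It is affine on arbitrarily long intervals, so $\sigma^2(X)=\infty$ by Proposition \ref{prop:growth}, and no $S_n$ is strongly log-concave.
\end{remark}

\section{A lower bound from a nearly Gaussian law}\label{sec:example}

Propositions \ref{prop:mac} and \ref{prop:growth} each cost a factor of order $d$. Up to logarithms, both losses can occur at once.

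\begin{theorem}\label{thm:lower}
For every $d\geq2$ we have $A_d\geq cd^2/\log^2d$.
\end{theorem}

The example modifies the Gaussian potential inside the ball of radius $0.9\sqrt d$. Every tilt gives this ball little mass, but two copies conditioned to have a small sum fall inside it. There we make the potential conical.

\medskip

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Since $A_d\geq2$, we may assume that $m=d-1$ is large. Write $z=(t,y)\in\RR\times\RR^m$, and put
\[
b=\tfrac34\sqrt m,\qquad\kappa=\frac{800\log m}{m},
\]
\[
\varphi_0(z)=\frac{|z|^2}{2},\qquad\varphi_1(z)=\frac{b^2}{2}+\frac{m}{100}+b\,(|y|+\kappa t-b)_+.
\]
Let $X$ have density proportional to $e^{-\varphi}$, where $\varphi=\max(\varphi_0,\varphi_1)$ is convex.

We first bound the tilts. If $|z|\geq0.9\sqrt m$, then $|z|-b\geq|z|/6$ and $m/100\leq|z|^2/81$. Since $|y|+\kappa t\leq(1+\kappa^2)|z|$, we get
\[
\varphi_1(z)-\varphi_0(z)\leq\frac m{100}+b\kappa^2|z|-\frac{(|z|-b)^2}{2}\leq\left(\frac1{81}+\kappa^2-\frac1{72}\right)|z|^2<0.
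\]
So $h=e^{\varphi_0-\varphi}$ takes values in $[0,1]$ and equals $1$ outside the ball $B=\{|z|\leq0.9\sqrt m\}$. The law of $X_\theta$ is proportional to $h\,d\mathcal N(\theta,I)$. By Anderson's inequality, $\mathcal N(\theta,I)(B)\leq\mathcal N(0,I)(B)\leq1/2$. Therefore $\EE\ip{u}{X_\theta-\theta}^2\leq2$ for all unit vectors $u$, and $\sigma^2(X)\leq2$.

In the other direction,
\[
\varphi_1(z)-\varphi_0(z)\geq\frac m{100}-\frac{(|y|-b)_+^2}{2}-\frac{t^2}{2}-b\kappa|t|,
\]
and consequently
\begin{equation}\label{eq:inner}
\varphi(t,y)=\varphi_1(t,y)\qquad\text{if }|y|\leq b+\sqrt m/20\text{ and }|t|\leq\sqrt m/10.
\end{equation}

The density of $S_2$ at $(2\tau,0)$ is proportional to
\[
G(\tau)=\iint e^{-\varphi(\tau+t,y)-\varphi(\tau-t,-y)}\,dt\,dy.
\]
Let $G_1(\tau)\geq G(\tau)$ be the same integral with $\varphi_1$ in place of $\varphi$. We only need $\tau\in\{-1,0,1\}$. Put $a=b-\kappa\tau$, $s=\kappa t$ and $v=|y|-a$. Up to a factor independent of $\tau$, $G_1(\tau)$ equals
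\[
J(a)=\iint e^{-bW_a(s,y)}\,ds\,dy,\qquad W_a=(v+s)_++(v-s)_+=\max(0,\,v+|s|,\,2v).
\]
By scaling, $J(a)=a^{m+1}\iint e^{-abW_1}\,ds\,dy$. The last integral is log-convex in $a$, by H\"older's inequality. Hence
\begin{equation}\label{eq:cone}
\log\frac{G_1(0)^2}{G_1(1)G_1(-1)}\leq-(m+1)\log\left(1-\frac{\kappa^2}{b^2}\right)\leq2\kappa^2.
\end{equation}

To compare $G$ with $G_1$, give $(s,y)$ the probability density $e^{-bW_a}/J(a)$. Then $(s,v)$ has density proportional to $(a+v)^{m-1}e^{-bW_a}$ on $\{v>-a\}$. Integrating over the triangle where $W_a=0$ shows that the normalizing constant is at least $2a^{m+1}/(m(m+1))$. Also $(a+v)^{m-1}\leq a^{m-1}e^{b\ell v}$, where $\ell=(m-1)/(ab)$ lies in $[1.7,1.8]$ for large $m$. We have
\[
W_a-\ell v\geq(|v|+|s|)/10.
\]
For $v\geq0$ this follows from $W_a\geq\frac9{10}(2v)+\frac1{10}(v+|s|)$, and for $v<0$ from $W_a\geq\frac1{10}(v+|s|)$. So the density of $(s,v)$ is at most
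\[
\frac{m(m+1)}{2a^2}\,e^{-b(|v|+|s|)/10}\leq2b^2e^{-b(|v|+|s|)/10}.
\]
Each of $|s|$ and $|v|$ therefore exceeds a level $r$ with probability at most $800e^{-br/10}$. By the choice of $\kappa$, with probability $1-O(m^{-3})$ we have both $|t|\leq\sqrt m/20$ and $|v|\leq\sqrt m/40$. On this event, \eqref{eq:inner} applies to $(\tau+t,y)$ and to $(\tau-t,-y)$. Thus $G(\tau)\geq(1-O(m^{-3}))G_1(\tau)$.

Combining this with \eqref{eq:cone} and the definition of $\alpha(S_2)$, we conclude that
\[
\frac{4}{\alpha(S_2)}\leq\log\frac{G(0)^2}{G(1)G(-1)}\leq2\kappa^2+O(m^{-3})\leq4\kappa^2.
\]
So $A_d\geq1/(2\kappa^2)$.
\end{proof}

If the logarithmic Brunn--Minkowski inequality holds, Theorems \ref{thm:main} and \ref{thm:lower} determine $A_d$ up to a factor $C\log^2d$. We do not know whether that factor can be removed.

\section{The sharp constant on the line, using Chebyshev's inequality}\label{sec:line}

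The one-dimensional arguments of \cite{HJS} rest on Chebyshev's covariance inequality: if $a$ is non-decreasing, $b$ is non-increasing, and $a(R)$ and $b(R)$ are square integrable, then $\EE[a(R)b(R)]\leq\EE a(R)\,\EE b(R)$. We use it in the equivalent form
\begin{equation}\label{eq:cheb}
\left(\frac{\EE a(R)+\EE b(R)}{2}\right)^2-\EE[a(R)b(R)]\geq\left(\frac{\EE a(R)-\EE b(R)}{2}\right)^2,
\end{equation}
applied to the larger and the smaller of two summands, given their sum. We also use the classical fact that, among densities bounded by $M$, the uniform one has the least variance:
\begin{equation}\label{eq:twelve}
M^{-2}\leq12\var(Z)\qquad\text{if $Z$ has a density bounded by $M$.}
\end{equation}

\begin{theorem}\label{thm:line}
Every real-valued log-concave random variable $X$ satisfies
\[
2\sigma^2(X)\leq\alpha(S_2)\leq12\sigma^2(X).
\]
Gaussian laws give equality on the left, and uniform laws give equality on the right.
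\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{prop:basic}(a), and the Gaussian case is immediate. For the upper bound, assume that $\sigma^2(X)<\infty$. Adding an independent $\mathcal N(0,\varepsilon)$ variable to $X$ increases $\sigma^2(X)$ by $\varepsilon$, and log-concavity passes to pointwise limits. We may therefore assume that $\varphi$ is smooth and finite, with $\varphi'$ Lipschitz.

Let $g=f*f$ and fix $x\in\RR$. Let $Y$ have the even density $\rho(y)=f(x+y)f(x-y)/g(2x)$. The identities $g'=f'*f$ and $g''=f'*f'$ give
\[
-(\log g)''(2x)=\big(\EE\varphi'(x+Y)\big)^2-\EE[\varphi'(x+Y)\varphi'(x-Y)],
\]
a variant of the formulas in \cite[Section 7.1]{SW}. Since $Y$ is symmetric, this is the left side of \eqref{eq:cheb} with $R=|Y|$, $a(r)=\varphi'(x+r)$ and $b(r)=\varphi'(x-r)$. Moreover $\EE a(R)-\EE b(R)=-2\int_0^\infty\rho'=2\rho(0)$. Hence
\begin{equation}\label{eq:pointwise}
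-(\log g)''(2x)\geq\rho(0)^2=\frac{f(x)^4}{g(2x)^2}.
\end{equation}

The density $\rho$ does not change when $f$ is tilted. For $\theta=\varphi'(x)$, the density $f_\theta$ attains its maximum $M$ at $x$, and $f_\theta*f_\theta\leq M$. So $\rho(0)\geq M$, and \eqref{eq:twelve} gives $\rho(0)^{-2}\leq12\var(X_\theta)\leq12\sigma^2(X)$. This proves the upper bound.

If $X$ is uniform on $[0,1]$, its binary digits remain independent under every tilt, and each has variance at most $1/4$. Thus $\sigma^2(X)=1/12$. On $(0,1)$ we have $-(\log g)''(s)=s^{-2}$, so $\alpha(S_2)\geq1$.
\end{proof}

\section{A discrete analog}\label{sec:discrete}

In this section $X$ has a mass function $f$ whose support is $\NN$ or a finite interval $\{0,\ldots,L\}$ with $L\geq1$. We set $f=0$ on the negative integers. We call $f$ log-concave if the ratio $r(k)=f(k-1)/f(k)$ is non-decreasing on the support.

\begin{definition}\mbox{ }
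\begin{enumerate}
\item We write $f\in SLC(\alpha)$ if
\[
f(k)f(k+1)\leq\alpha\big(f(k)^2-f(k-1)f(k+1)\big)\qquad\text{for all }k\geq0.
\]
The least such $\alpha>0$ is denoted by $\alpha_*(X)$, with $\alpha_*(X)=\infty$ if there is none.
\item For $z>0$ with $\EE z^X<\infty$, let $X_z$ have mass function $f_z(k)=z^kf(k)/\EE z^X$. We put
\[
\sigma_*^2(X)=\sup_z\frac{\var(X_z)}{z}.
\]
\end{enumerate}
\end{definition}

The first condition says that the increments of $r$ are at least $1/\alpha$. For positive $f$ it is the condition used in \cite[Section 4]{HJS}, which goes back to \cite{CDP,J}. The division by $z$ reflects the fact that $\alpha_*(X_z)=z\alpha_*(X)$.

\begin{theorem}\label{thm:discrete}
Let $X$ be log-concave, with support as above. Some $S_n$ has $\alpha_*(S_n)<\infty$ if and only if $\sigma_*^2(X)<\infty$, and
\[
2\sigma_*^2(X)\leq\alpha_*(S_2)\leq12\sigma_*^2(X).
\]
Poisson laws give equality on the left, and the constant $12$ cannot be reduced.
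\end{theorem}

The role of \eqref{eq:pointwise} is played by the following inequality.

\begin{proposition}\label{prop:turan}
If $f$ is log-concave and $g=f*f$, then for every $m\geq0$,
\[
g(m)^2-g(m-1)g(m+1)\geq f(\lfloor m/2\rfloor)^2f(\lceil m/2\rceil)^2.
\]
\end{proposition}

\begin{proof}
We may assume that $f$ is positive on $\NN$, by setting $f(L+i)=\varepsilon^if(L)$, normalizing, and letting $\varepsilon\to0$. Condition two independent copies $X,X'$ on $X+X'=m+1$. Under this law,
\[
\EE r(X)=\frac{g(m)}{g(m+1)},\qquad\EE[r(X)r(X')]=\frac{g(m-1)}{g(m+1)}.
\]
Take $R=\max(X,X')$, $a(i)=r(i)$ and $b(i)=r(m+1-i)$. The left side of \eqref{eq:cheb} is then $(g(m)^2-g(m-1)g(m+1))/g(m+1)^2$. The right side is computed by a telescoping sum:
\begin{align*}
g(m+1)\,\frac{\EE a(R)-\EE b(R)}2&=\sum_{i=\lceil m/2\rceil+1}^{m+1}\big(f(i-1)f(m+1-i)-f(i)f(m-i)\big)\\
&=f(\lceil m/2\rceil)f(\lfloor m/2\rfloor).
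\end{align*}
The result follows from \eqref{eq:cheb}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:discrete}]
A positive mass function in $SLC(\alpha)$ has variance at most $\alpha$, by \cite[Section 4]{HJS}. This extends to finite support: continue the ratios by $r(L+i)=Q+i/\alpha$ and let $Q\to\infty$. Applying the bound to the tilts of $S_n$ gives $\alpha_*(S_n)\geq n\sigma_*^2(X)$. For a Poisson law of mean $\mu$, both sides equal $n\mu$.

Now assume that $\sigma_*^2(X)<\infty$. Summable log-concave sequences decay geometrically, and the second derivative of $\log\EE e^{\theta X}$ is at most $\sigma_*^2(X)e^\theta$. As in Proposition \ref{prop:basic}(b), it follows that $X_z$ exists for all $z>0$.

Fix $m\geq0$ with $g(m+1)>0$, since otherwise there is nothing to check. Put $j=\lfloor m/2\rfloor$. Then $f(j+1)>0$, and for $z=f(j)/f(j+1)$ the mass function $f_z$ attains its maximum $M$ at both $j$ and $j+1$. In particular $M\leq1/2$. Writing $g_z=f_z*f_z$, Proposition \ref{prop:turan} gives
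\begin{equation}\label{eq:dlower}
g_z(m)^2-g_z(m-1)g_z(m+1)\geq M^4.
\end{equation}

List the integers in the order $j,j+1,j-1,j+2,\ldots$ if $m$ is even, and in the order $j+1,j,j+2,j-1,\ldots$ if $m$ is odd. Let $c_0=M,c_1,c_2,\ldots$ be the corresponding values of $f_z$. Two distinct integers have sum $m$ or $m+1$ exactly when they are adjacent in the list. Therefore
\[
g_z(m)+g_z(m+1)=c_0^2+2\sum_{i\geq0}c_ic_{i+1}\leq M^2+2M(1-M).
\]
Adding an independent uniform variable on $[0,1]$ to $X_z$ turns \eqref{eq:twelve} into the standard bound $M^{-2}\leq1+12\var(X_z)$. Since $M^{-1}\geq2$, we obtain
\begin{equation}\label{eq:dupper}
g_z(m)g_z(m+1)\leq M^4\left(M^{-1}-\tfrac12\right)^2\leq M^4(M^{-2}-1)\leq12M^4\var(X_z).
\end{equation}
As $g_z(k)$ is proportional to $z^kg(k)$, inequalities \eqref{eq:dlower} and \eqref{eq:dupper} give
\[
g(m)g(m+1)\leq\frac{12\var(X_z)}{z}\big(g(m)^2-g(m-1)g(m+1)\big).
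\]
Hence $\alpha_*(S_2)\leq12\sigma_*^2(X)$.

For sharpness, let $X$ be uniform on $\{0,\ldots,N-1\}$, where $N=2^k$. Then $g(m)$ is proportional to $m+1$ for $-1\leq m\leq N-1$, and taking $m=N-2$ shows that $\alpha_*(S_2)\geq N(N-1)$. The binary digits of $X_z$ are independent, so
\[
\var(X_z)=\sum_{i=0}^{k-1}\frac{4^iz^{2^i}}{(1+z^{2^i})^2}\leq\frac{N^2}{12}.
\]
Fix $\delta\in(0,1)$. For $z\leq1-\delta$, the sum shows that $\var(X_z)/z$ is bounded independently of $k$. For $z\geq1-\delta$, this ratio is at most $N^2/(12(1-\delta))$. Letting $k\to\infty$ and then $\delta\to0$, we see that $\alpha_*(S_2)/\sigma_*^2(X)\to12$.
\end{proof}

\begin{remark}
Strong log-concavity is the Bakry--\'Emery condition of positive curvature, and $SLC(\alpha)$ plays the same role on $\NN$ in \cite{CDP,J}. In this language, Theorems \ref{thm:main} and \ref{thm:discrete} say that if any convolution power of one of the log-concave laws considered here has positive curvature, then its convolution square already does.
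\end{remark}

\end{document}
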